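# Linear Bandits with Endogeneity: Minimax Regret and the Instruments that Survive Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental Variables (IVs) remove confounding from a regression. A bandit agent, however, sees outcomes only for the arms it selects, and selection can destroy an IV. We determine the minimax regret of stochastic linear bandits with endogeneity, up to logarithmic factors. In dimension $d$ and after $T$ rounds, it is
$$\min\{T,\ (d/r^2)^{1/3}T^{2/3},\ \sqrt{dT}/\kappa\}.$$
Here $r$ is the classical relevance of the IVs, and $\kappa$ is the relevance that survives selection of the best arm. Thus the classical IV conditions yield $T^{2/3}$ regret, and not $\sqrt T$. A polynomial-time algorithm, Swap-IV, attains this rate without knowing $r$ or $\kappa$. We obtain matching bounds for every margin exponent in $[0,1]$, and we show that survival also governs polylogarithmic regret around individual instances. Finally, we determine the minimax regret when all arms share one confounder. In that case $\widetilde O(\sqrt{dT})$ regret needs no IV, whereas optimism based on two-stage least squares can incur linear regret.

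## 1 Introduction

**Example 1.1 (Promoting a seasonal product).** *Every day, a food company promotes a product in one of two regions and measures the sales there. The extra sales caused by the promotion are $\beta_1\,\mathrm{Season}+\beta_2\,\mathrm{Discount}$. The measurement also includes what the region would have sold anyway. Local managers know this baseline when they propose a discount, so $\mathrm{Discount}$ is endogenous. The company has a strong IV, since random shocks to import costs move the discount. But the product is imported only where it is out of season.*

With data from randomly chosen regions, two-stage least squares (2SLS) would recover $\beta$ at the parametric rate. It is therefore natural to place 2SLS inside a bandit algorithm. Della Vecchia and Basu (2023) formulate Linear Bandits with Endogeneity (LBE) and take this route. They state an $\widetilde O(\sqrt{d_xd_zT})$ regret bound for their algorithm OFUL-IV, where $d_x$ and $d_z$ are the dimensions of the covariates and IVs. Their analysis needs the IV of the *selected* arm to be exogenous and relevant. These properties depend on the policy, and valid IVs do not guarantee them.

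**Example 1.1 (Continued).** *A good policy promotes the product where it is in season, so it never sees the IV at work. Yet on days when the regions are alike, the right decision depends on $\beta_2$. To learn $\beta_2$, the company must choose the wrong region on purpose.*

This raises two questions.

1. *What regret is achievable when the IV conditions are imposed on the environment alone?*
2. *Which property of the IVs restores the rates of exogenous bandits?*

**Our contributions.** We answer both.

1. *Minimax regret.* We prove upper and lower bounds that match up to logarithmic factors (Theorems 3.3, 3.4 and 4.2). For $\|\beta\|=1$, omitting the trivial cap $T$, they give the following rates.

| Confounder | No margin condition | Margin exponent $1$ |
|---|---|---|
| Arm-specific | $\min\{\sqrt{dT}/\kappa,\ (d/r^2)^{1/3}T^{2/3}\}$ | $\min\{d/\kappa^2,\ \sqrt{dT}/r\}$ |
| Shared by all arms | $\sqrt{dT}$ | $\min\{d/\kappa^2,\ d^{2/3}T^{1/3}\}$ |

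2. *The missing IV condition.* Around a regular instance, regret is polylogarithmic if the IVs survive selection. It is $\Omega(T^{1/3})$ if they fail to survive in a direction that affects decisions. Moreover, independent IVs and mean-independent IVs, which give the same offline rate, can give polylogarithmic and $\sqrt T$ regret around the same instance (Theorem 3.5).

3. *Shared confounders.* We show that OFUL-IV can incur linear regret in this model (Proposition 2.2). We attain $\widetilde O(\sqrt{d_xT\log K})$ regret with $K$ arms and no IVs (Theorem 4.1). This answers a question of Krishnamurthy et al. (2018) for time-varying contexts fixed in advance.

**Related work: Bandits with endogeneity.** Zhang et al. (2022) report $\widetilde O(d_z\sqrt T)$ regret for another IV-based algorithm. Li et al. (2021) identify the self-fulfilling bias created by selection, and obtain logarithmic regret under their own identification conditions. Guo et al. (2024) observe a similar bias with mismeasured contexts and prove an $\widetilde O(dT^{2/3})$ upper bound. We know of no earlier matching lower bound for LBE that exceeds the exogenous rate. The mechanism behind our exponent $2/3$, paying for informative actions, is familiar from partial monitoring (Bartók et al., 2014).

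**Related work: Semiparametric bandits.** A shared confounder can be removed by randomising the action (Greenewald et al., 2017). Krishnamurthy et al. (2018) obtain $\widetilde O(d\sqrt T)$ regret and ask whether $\widetilde O(\sqrt{dT\log K})$ is possible. Kim et al. (2025) achieve it for a fixed arm set. Our solution combines randomisation with the layers of Auer (2002) and Chu et al. (2011), applied to pairs of arms as in Saha (2021).

**Related work: Sample selection.** Selection on endogenous variables is a classical problem (Heckman, 1979). Our moment condition adapts the pairwise trimming of Honoré and Powell (1994) and Honoré et al. (1997) to $K$ competing arms. It is also related to the recentred instruments of Borusyak and Hull (2023). In those works the selection rule is given. Here it is learnt, and changing it costs regret.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_H^2=v^\top Hv$, and $\sigma_{\min}(J)=\min_{\|v\|=1}\|Jv\|$. The sub-Gaussian norm of a vector $x$ is $\sup_{\|v\|=1}\|v^\top x\|_{\psi_2}$. We take $K,T\ge2$ and set $L=\log(eKT)$. Unless stated otherwise, $c$ and $C$ depend only on the constants $\sigma$ and $M$ below.

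## 2 Background: Linear bandits with endogeneity and selection bias

In each round, independently of the past, Nature draws from a fixed law
$$x_a=\Theta^\top z_a+\epsilon_a,\qquad y_a=\beta^\top x_a+\eta_a,\qquad a\in[K].$$
Here $x_a\in\mathbb R^{d_x}$, $z_a\in\mathbb R^{d_z}$ and $d_x,d_z\le d$. Stacking the arms as rows gives $X=Z\Theta+\mathbf E$. The agent observes $(X_t,Z_t)$, chooses $A_t$, and observes $y_t=y_{t,A_t}$. This is the protocol of Della Vecchia and Basu (2023) in which the IVs of all arms are visible.

Let $a^*$ maximise $\beta^\top x_a$. As in their work, regret measures the causal part of the outcome:
$$R_T=\mathbb E\sum_{t=1}^T\beta^\top(x_{t,a_t^*}-x_{t,A_t}).$$
We write $S=\|\beta\|\in(0,1]$ and $\bar\beta=\beta/S$. The noises may depend on one another arbitrarily. We call the confounder *shared* if $\eta_1=\dots=\eta_K$.

**Assumption 2.1.** For constants $\sigma,M\ge1$, $r\in(0,1]$ and $\alpha\in[0,1]$:

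1. *Exogeneity.* $Z$ is independent of $(\mathbf E,\eta)$, and $\mathbb Ez_a=0$.
2. *Relevance.* $J_0=\frac1K\sum_a\mathbb E[z_ax_a^\top]$ satisfies $\sigma_{\min}(J_0)\ge r$.
3. *Scale.* Each of $z_a,x_a,\eta_a$ has sub-Gaussian norm at most $\sigma$, and $\Sigma=\frac1K\sum_a\mathbb E[z_az_a^\top]\succeq\sigma^{-2}I$.
4. *Margin.* For all $t>0$, the two largest entries of $X\bar\beta$ differ by at most $t$ with probability at most $Mt^\alpha$.

The margin condition is empty for $\alpha=0$. The case $\alpha=1$ is the usual condition for logarithmic regret (Goldenshluger and Zeevi, 2013).

Selection causes trouble even in one dimension. There, OFUL-IV maximises $\beta_{t-1}x_{t,a}$ plus a positive multiple of $|x_{t,a}|$, where the 2SLS estimate $\beta_{t-1}$ is linear in the past outcomes.

**Proposition 2.2 (Linear regret of optimistic 2SLS).** *There is a bounded two-armed instance satisfying Assumption 2.1 with $r=1$, in which both noises are shared and OFUL-IV, initialised at $\beta_0=0$, has $R_T=T$.*

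*Proof.* Let $z_1=-z_2$ be a uniform sign, and let $\epsilon$ be independent and uniform on $\{\pm\frac12\}$. Set $x_a=z_a+\epsilon$, $\eta=-3\epsilon$ and $\beta=1$. While its estimate is zero, OFUL-IV chooses the larger $|x_a|$. That arm has $z_a=2\epsilon$, $x_a=3\epsilon$ and $y_a=0$, so the estimate stays zero. The agent loses $2$ whenever $\epsilon=-\frac12$. ∎

The recorded IVs in this example are i.i.d. and relevant. Selection has made them a function of the confounder.

## 3 Swap-IV: Instrumental variable regression after selection

### 3.1 Relevance that survives selection

Redraw the IVs while keeping the noises fixed: let $Z'$ be an independent copy of $Z$, and put $X'=Z'\Theta+\mathbf E$. If one arm wins under both draws, selection does not distinguish the draws, so their difference is a valid IV.

For score vectors $s,s'\in\mathbb R^K$, define
$$\mathrm{lead}_a(s)=s_a-\max_{a'\ne a}s_{a'},\qquad \phi_a(s,s')=\big(\min\{1,\mathrm{lead}_a(s),\mathrm{lead}_a(s')\}\big)_+ .$$
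The weight $\phi_a$ is positive exactly when arm $a$ strictly wins twice. For a unit vector $b$, let
$$W(b)=\tfrac12\sum_a\mathbb E\big[\phi_a(Xb,X'b)(z_a-z_a')(z_a-z_a')^\top\big],\qquad J(b)=W(b)\Theta .$$
We set $J=J(\bar\beta)$ and call $\sigma_{\min}(J)$ the *surviving relevance*. Replacing $\phi_a$ by $1/K$ would give the classical matrix $J_0$.

**Lemma 3.1 (Swap identity).** *For every unit vector $b$ and every $\beta'$,*
$$\sum_a\mathbb E\big[\phi_a(Xb,X'b)(z_a-z_a')(y_a-x_a^\top\beta')\big]=J(b)(\beta-\beta').$$
*If $a^*$ is almost surely unique, then $Jv=0$ if and only if $v^\top x_{a^*}$ is almost surely a function of $(a^*,\mathbf E)$.*

So the IVs survive when they still move the best arm's covariates in every direction once its identity is known.

### 3.2 Algorithm design

**Algorithm 1: Swap-IV.** Set $\mathfrak b=C_0L^4\sqrt d$, with $C_0$ large enough in terms of $\sigma$. Take any unit vector $b_1$, and set $\rho_1=1$. In epoch $m=1,2,\dots$, let $n=n_m=2^md$ and $N=d+\lceil n\rho_m^{1+\alpha}\rceil$.

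1. Play an arm maximising $b_m^\top x_{t,a}$ for $3n$ rounds. From the first $n$ rounds, compute $\widehat\Theta$ by least squares of $x_{t,a}$ on $z_{t,a}$, pooling all arms. Set $\widehat\Theta=0$ if the design is singular.
2. Split the other $2n$ rounds into consecutive pairs $(t,t')$. For each pair, put
$$\widehat X'=X_t+(Z_{t'}-Z_t)\widehat\Theta,\qquad \tilde z_t=\phi_{A_t}(X_tb_m,\widehat X'b_m)\,(z_{t,A_t}-z_{t',A_t}).$$
Let $\widehat J_1$ and $\widehat g_1$ be the averages of $\tilde z_tx_{t,A_t}^\top$ and $\tilde z_ty_t$.
3. Play uniformly at random for $N$ rounds. Let $\widehat J_0$ and $\widehat g_0$ be the averages of $z_{t,A_t}x_{t,A_t}^\top$ and $z_{t,A_t}y_t$.
4. Let $\widehat\beta$ minimise
$$Q(\beta')=N\|\widehat g_0-\widehat J_0\beta'\|^2+n\|\widehat g_1-\widehat J_1\beta'\|^2+\mathfrak b^2\|\beta'\|^2 .$$
Put $H=N\widehat J_0^\top\widehat J_0+n\widehat J_1^\top\widehat J_1+\mathfrak b^2I$ and $D=2\mathfrak b/\sqrt{\lambda_{\min}(H)}$.
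5. If $D<\rho_m\|\widehat\beta\|$, set $b_{m+1}=\widehat\beta/\|\widehat\beta\|$ and $\rho_{m+1}=D/\|\widehat\beta\|$. Otherwise keep the previous values.

**Computational complexity.** Swap-IV takes $O(Kd^2)$ operations per round and $O(d^3)$ more per epoch. It uses $T$, $\alpha$ and $\sigma$. It does not use $r$, $\kappa$, $S$, $\Theta$, or the laws of the IVs and noises.

### 3.3 Theoretical analysis

Let $\kappa\in[0,1]$ be a lower bound on $\sigma_{\min}(J)$. With $1/0=\infty$, define
$$\Delta(T)=\min\Big\{1,\ \Big(\frac{d}{S^2\kappa^2T}\Big)^{1/2},\ \Big(\frac{d}{S^2r^2T}\Big)^{1/(3+\alpha)}\Big\}.$$

**Confidence set.** Survival is assumed only under the unknown optimal policy. The next lemma shows that the algorithm benefits from it in every epoch.

**Lemma 3.2 (Confidence ellipsoid after selection).** *With probability at least $1-T^{-2}$, every completed epoch satisfies*
$$\|\widehat\beta-\beta\|_H\le2\mathfrak b,\qquad \|b_{m+1}-\bar\beta\|\le2\rho_{m+1},\qquad \lambda_{\min}(H)\ge c\max\{r^2N,\ \kappa^2n/L^3\}.$$

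**Theorem 3.3 (Regret of Swap-IV).** *Under Assumption 2.1,*
$$R_T\le CL^{13}\,S\,T\,\Delta(T)^{1+\alpha}.$$
*If the terms involving $\widehat J_1$ are deleted from $Q$ and $H$, the bound holds with $\kappa=0$. In that case the only exogeneity condition needed is $\mathbb E[z_a\eta_a]=0$.*

**Minimax regret.** Fix $\sigma$ and $M$ as sufficiently large absolute constants. Let $\mathcal P$ be the class of $K$-armed instances satisfying Assumption 2.1 with $d_x,d_z\le d$, $\|\beta\|=S$ and $\sigma_{\min}(J)\ge\kappa$.

**Theorem 3.4 (Minimax regret of LBE).** *For all $K,T\ge2$, $d\ge4$, $S\in(0,1]$, $\alpha\in[0,1]$, $r\in(0,\frac1{16}]$ and $\kappa\in[0,\frac1{16}]$,*
$$c\,S\,T\,\Delta(T)^{1+\alpha}\ \le\ \inf_{\rm algorithms}\ \sup_{\mathcal P}R_T\ \le\ CL^{13}\,S\,T\,\Delta(T)^{1+\alpha}.$$

**Regret around a given instance.** We call an instance *regular* if it satisfies Assumption 2.1 and the following conditions.

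- The IVs are bounded, $d_x\ge2$ and $S<1$.
- $\eta_a=\tilde\eta_a+\nu_a$, where $\nu_a\sim\mathcal N(0,1)$ is independent of $(Z,\mathbf E,\tilde\eta)$.
- For all unit vectors $b$ near $\bar\beta$, the margin condition holds for $Xb$ with $\alpha=1$. Also, $Xb$ and $X\bar\beta$ have different maximisers with probability at least a constant times $\|b-\bar\beta\|$.

Fix such an instance and a sufficiently small $h_0>0$. Keep $\Theta$ and the law of $(Z,\mathbf E)$. Vary the parameter over $\|\beta'-\beta\|\le h_0$, and vary the noises $\eta'_a$ subject to sub-Gaussian norm at most $2\sigma$. Let $\mathcal U_{\rm ind}$ contain the resulting instances in which $Z$ is independent of $(\mathbf E,\eta')$. Let the larger class $\mathcal U_{\rm mean}$ contain those in which each $\mathbb E[\eta_a'\mid Z]$ is constant.

**Theorem 3.5 (Local minimax regret).** *For every regular instance, the following hold as $T\to\infty$, with constants depending on the instance.*

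*(a) If $\ker J=\{0\}$, the minimax regret over $\mathcal U_{\rm ind}$ is $O(\log^{13}T)$.*

*(b) If $\ker J\not\subseteq\mathrm{span}(\beta)$, it is $\Omega(T^{1/3})$.*

*(c) Suppose that, for some $c_0>0$ and every arm $a$, almost surely $\mathbb P(\beta^\top(x_{a^*}-x_a)\ge c_0\mid Z)\ge c_0$. Then the minimax regret over $\mathcal U_{\rm mean}$ is $\widetilde\Theta(\sqrt T)$, whatever $J$ is.*

**Discussion.**

1. *Classical conditions.* With $\kappa=\alpha=0$ and $S=1$, the rate is $\min\{T,(d/r^2)^{1/3}T^{2/3}\}$. This holds already with two arms, bounded IVs and a known first stage. Learning only from uniformly random pulls is then optimal.
2. *Necessity of survival.* Parts (a) and (b) cover every regular instance except those with $\ker J=\mathrm{span}(\beta)$, where selection hides only the scale of $\beta$.
3. *Independence vs. mean independence.* With bounded IVs and i.i.d. Gaussian first-stage noises, both (a) and (c) apply (Appendix D). Polylogarithmic regret is then possible, but no method can guarantee it from the moment conditions of 2SLS alone.

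## 4 Linear bandits with shared endogeneity: Sup-Flip

When the confounder is shared, a coin flip between two arms is itself a valid IV. We exploit this in a more general setting.

The contexts are fixed in advance, with $\|x_{t,a}\|\le L_x$, and the outcomes satisfy $|y_t|\le B$ for a known $B\ge1$. An adversary chooses $\eta_t$ from the entire past, before the agent randomises. Given the past, $\eta_t$ and the agent's choice $A_t=a$, the mean of $y_t$ is $\beta^\top x_{t,a}+\eta_t$.

**Algorithm 2: Sup-Flip.** Let $q=6B\sqrt L$ and $\tau_\ell=B2^{-\ell}$ for $1\le\ell\le\lceil\log_2T\rceil$. Layer $\ell$ stores records $(v,o)$, and maintains $V_\ell=I+\sum vv^\top$ and $\widehat\beta_\ell=V_\ell^{-1}\sum vo$. Each round starts at layer $1$ with all arms active. Ties are broken by a fixed rule.

1. Suppose two active arms $a,a'$ have a difference $v=x_{t,a}-x_{t,a'}$ with $q\|v\|_{V_\ell^{-1}}>\tau_\ell$. Play one of them by a fair coin, and draw $\tilde y\in\{\pm B\}$ with conditional mean $y_t$. Set $o=2\tilde y$ if $a$ was played and $o=-2\tilde y$ otherwise. Store $(v,o)$ in layer $\ell$ and end the round.
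2. Otherwise, keep the active arms whose score $\widehat\beta_\ell^\top x_{t,a}$ is within $\tau_\ell$ of the best active score, and move to the next layer. After the last layer, play an active arm.

**Theorem 4.1 (Regret of Sup-Flip).** *Let $\Lambda=L\log(2+4TL_x^2)$. Let $T(\tau)$ count the rounds in which the two largest values of $\beta^\top x_{t,a}$ differ by at most $\tau$. For an absolute constant $C$,*
$$R_T\le CB+C\sum_\ell\min\Big\{\frac{B^2d_x\Lambda}{\tau_\ell},\ \tau_\ell\,T(4\tau_\ell)\Big\}=O\big(B\sqrt{d_xT\Lambda}\big).$$

Fixing the contexts in advance is the usual condition for this rate. With adaptive contexts and Gaussian noise, Jin (2026) proves an $\Omega(K^{1/4}\sqrt{dT})$ lower bound for $K\le d$ and $T\ge d^2$, even without confounding.

We return to the model of Section 2 and define
$$\Delta_{\rm sh}(T)=\min\Big\{1,\ \Big(\frac{d}{S^2\kappa^2T}\Big)^{1/2},\ \Big(\frac{d}{S^2T}\Big)^{1/(2+\alpha)}\Big\}.$$

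**Theorem 4.2 (Minimax regret with a shared confounder).** *For the parameters of Theorem 3.4, the minimax regret over the instances of $\mathcal P$ with a shared confounder lies between $c\,ST\Delta_{\rm sh}(T)^{1+\alpha}$ and $CL^{13}ST\Delta_{\rm sh}(T)^{1+\alpha}$.*

Classical relevance does not appear in this rate. IVs improve it only under a margin condition, and only to the extent that they survive selection.

## 5 Conclusion and future works

We have determined the minimax regret of LBE for arm-specific and for shared confounders. In both cases, the relevance that survives selection decides whether IVs can replace deliberate exploration.

Several refinements remain. We have not optimised the logarithmic factors, and our lower bounds take $d_x$ and $d_z$ of the same order. The value of $\kappa$ depends on our choice of $\phi_a$, although without ties its positivity has the weight-free description in Lemma 3.1. Swap-IV needs $\alpha$ and the IVs of unplayed arms. Removing these requirements, and treating non-linear structural equations, are natural next steps.

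## References

- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- K. Borusyak and P. Hull. Nonrandom exposure to exogenous shocks. *Econometrica*, 2023.
- W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- R. Della Vecchia and D. Basu. Stochastic online instrumental variable regression: Regrets for endogeneity and bandit feedback. arXiv:2302.09357, 2023.
- A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.
- K. Greenewald, A. Tewari, P. Klasnja, and S. Murphy. Action centered contextual bandits. *NeurIPS*, 2017.
- Y. Guo, Z. Xu, and S. Murphy. Online learning in bandits with predicted context. *AISTATS*, 2024.
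- J. Heckman. Sample selection bias as a specification error. *Econometrica*, 1979.
- B. Honoré, E. Kyriazidou, and C. Udry. Estimation of Type 3 Tobit models using symmetric trimming and pairwise comparisons. *Journal of Econometrics*, 1997.
- B. Honoré and J. Powell. Pairwise difference estimators of censored and truncated regression models. *Journal of Econometrics*, 1994.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- S.-J. Kim, G.-S. Kim, and M. Oh. Experimental design for semiparametric bandits. *COLT*, 2025.
- A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.
- J. Li, Y. Luo, and X. Zhang. Self-fulfilling bandits: Dynamic selection in algorithmic decision-making. arXiv:2108.12547, 2021.
- A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.
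- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Zhang, Y. Chen, and A. Singh. Causal bandits: Online decision-making in endogenous settings. arXiv:2211.08649, 2022.

## A Useful results

**(F1) Maxima.** If $K$ variables have $\psi_2$-norm at most $s$, their largest absolute value has $\psi_2$-norm at most $Cs\sqrt L$. Hence the IV, covariate and noise of an arbitrarily selected arm have sub-Gaussian norm at most $C\sqrt L$.

**(F2) Cross-moments.** Let $(U_i,V_i)_{i\le n}$ be i.i.d. pairs of vectors of dimension at most $d$ and sub-Gaussian norm at most $C\sqrt L$. If $n\ge d$, then with probability at least $1-(KT)^{-3}$,
$$\Big\|\frac1n\sum_iU_iV_i^\top-\mathbb E\,U_1V_1^\top\Big\|\le CL^2\sqrt{d/n}.$$
Indeed, $u^\top U_iV_i^\top v$ has $\psi_1$-norm at most $CL$ for unit $u,v$. Bernstein's inequality and a union bound over two $\frac14$-nets give the bound $CL(\sqrt{t/n}+t/n)$ with $t=C(d+L)\le CdL$ (Vershynin, 2018, Theorem 2.8.1 and Section 4.4).

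**(F3) Lipschitz weights.** Each lead is $2$-Lipschitz in the sup norm, and at most one $\phi_a$ is non-zero at any point. Therefore
$$\sum_a|\phi_a(s,s')-\phi_a(\tilde s,\tilde s')|\le4\max\{\|s-\tilde s\|_\infty,\|s'-\tilde s'\|_\infty\}.$$
By Hölder's inequality and (F1), this gives $\|W(b)-W(b')\|\le CL^{3/2}\|b-b'\|$.

## B Regret analysis of Swap-IV

### B.1 Proof of Lemma 3.1

Exchanging $Z$ and $Z'$ preserves the joint law with $(\mathbf E,\eta)$. It leaves $\phi_a$ unchanged and flips the sign of $z_a-z_a'$. Hence $\mathbb E[\phi_a(z_a-z_a')\eta_a]=0$ and
$$\mathbb E[\phi_a(z_a-z_a')x_a^\top]=\tfrac12\mathbb E[\phi_a(z_a-z_a')(x_a-x_a')^\top].$$
Since $x_a-x_a'=\Theta^\top(z_a-z_a')$, the identity follows.

Suppose $Jv=0$. Then $v^\top\Theta^\top W(\bar\beta)\Theta v=0$, so $v^\top\Theta^\top z_a=v^\top\Theta^\top z_a'$ almost surely on the event that $a$ is best under both draws. Given $\mathbf E$ and this event, $Z$ and $Z'$ are i.i.d. A variable that equals an independent copy of itself is constant. Thus
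$$v^\top\Theta^\top z_a=f_a(\mathbf E)\quad\text{almost surely on }\{a^*=a\},\tag{1}$$
where $f_a(\mathbf E)=\mathbb E[v^\top\Theta^\top z_a\mid\mathbf E,a^*=a]$, taken as zero when the conditioning event is null. So $v^\top x_{a^*}$ is a function of $(a^*,\mathbf E)$.

Conversely, if it is such a function, then $v^\top(x_a-x_a')=0$ whenever $\phi_a>0$. This gives $Jv=0$. ∎

### B.2 Proof of Lemma 3.2

Condition on the history before an epoch, and write $b=b_m$.

**Step 1: First stage.** We have $J_0=\Sigma\Theta$, so
$$\|\Theta v\|\le\sigma^2\|J_0v\|\le C\|v\|.\tag{2}$$
By (F2), applied to each arm, the empirical versions of $\Sigma$ and $J_0$ have error at most $\varepsilon=CL^2\sqrt{d/n}$. If $\varepsilon\le\sigma^{-2}/2$, then $\|\widehat\Theta-\Theta\|\le2\sigma^2(1+\|\Theta\|)\varepsilon$. In either case, $\min\{1,\|\widehat\Theta-\Theta\|\}\le C\varepsilon$.

**Step 2: Bias of the swapped IV.** Condition also on $\widehat\Theta$. The weight $\phi_a(Xb,\cdot)$ vanishes unless $a$ is the played arm. So, for each pair of rounds,
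$$\tilde z\,(x_A^\top,\eta_A)=\sum_a\phi_a(Xb,\widehat X'b)(z_a-z_a')(x_a^\top,\eta_a).$$
With $X'$ in place of $\widehat X'$, its mean would be $(J(b),0)$. By (F3), the difference of the two means, tested against unit vectors $u$ and $v$, is at most
$$4\,\mathbb E\Big[\|(Z'-Z)(\widehat\Theta-\Theta)b\|_\infty\ \max_a|u^\top(z_a-z_a')|\ \max_a|(x_a^\top,\eta_a)v|\Big]\le CL^{3/2}\|\widehat\Theta-\Theta\|.$$
It is also at most $CL$, since the weights lie in $[0,1]$. The bias is therefore at most $CL^{3/2}\varepsilon$.

**Step 3: Concentration.** The pairs are i.i.d., and so are the uniform rounds. In a uniform round, $z_A(x_A^\top,\eta_A)$ has mean $(J_0,0)$. Since $n,N\ge d$, (F1), (F2) and Step 2 give, for large enough $C_0$,
$$\|\widehat J_0-J_0\|,\ \|\widehat g_0-\widehat J_0\beta\|\le\frac{\mathfrak b}{\sqrt N},\qquad \|\widehat J_1-J(b)\|,\ \|\widehat g_1-\widehat J_1\beta\|\le\frac{\mathfrak b}{\sqrt n}.\tag{3}$$
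We used (F2) at most $4K$ times in each of at most $T$ epochs. The total failure probability is at most $T^{-2}$.

**Step 4: The ellipsoid.** By (3), $Q(\beta)\le3\mathfrak b^2$. Since $Q(\beta)=Q(\widehat\beta)+\|\widehat\beta-\beta\|_H^2$, the first claim follows, and $\|\widehat\beta-\beta\|\le D$. Whenever the algorithm updates its direction,
$$\big\|\widehat\beta/\|\widehat\beta\|-\bar\beta\big\|\le2D/\|\widehat\beta\|=2\rho_{m+1}.$$
The second claim follows by induction from $\|b_1-\bar\beta\|\le2$.

**Step 5: Transfer to the optimal policy.** For every $v$, (3) gives
$$\sqrt N\|J_0v\|\le\sqrt N\|\widehat J_0v\|+\mathfrak b\|v\|\le2\|v\|_H,$$
and likewise $\sqrt n\|J(b)v\|\le2\|v\|_H$. Now use (F3), (2) and $n\rho_m^2\le N$:
$$\sqrt n\|Jv\|\le2\|v\|_H+CL^{3/2}\rho_m\sqrt n\,\|J_0v\|\le CL^{3/2}\|v\|_H .$$
The third claim follows from $\|J_0v\|\ge r\|v\|$ and $\|Jv\|\ge\kappa\|v\|$. ∎

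### B.3 Proof of Theorem 3.3

By (F1), any round has conditional expected regret at most $CS\sqrt L$. This settles the case $T\le d$, where $\Delta(T)=1$. It also shows that the epochs following a failure of Lemma 3.2 cost at most $CS\sqrt L$ in expectation. We assume $T>d$ and consider the other epochs.

**Step 1: Accuracy.** We claim $\rho_{m+1}\le2D/S$. If $D\ge S/2$, this holds because $\rho_{m+1}\le1$. Otherwise $\|\widehat\beta\|\ge S/2$, and it follows from the update rule. Also $N\ge n_m\rho_{m+1}^{1+\alpha}$, because $\rho_m$ is non-increasing. Lemma 3.2 then yields
$$\rho_{m+1}^2\le\frac{CL^{11}d}{S^2\kappa^2n_m},\qquad\rho_{m+1}^{3+\alpha}\le\frac{CL^8d}{S^2r^2n_m}.$$
Hence $\rho_{m+1}^{1+\alpha}\le CL^{11}\Delta(n_m)^{1+\alpha}$.

**Step 2: One greedy round.** Let $\zeta=2\max_a|(b_m-\bar\beta)^\top x_a|$. The regret of the round is at most $S\zeta$. It is zero unless the two largest entries of $X\bar\beta$ are within $\zeta$ of each other. For $t=C\rho_m\sqrt L$, we have $\mathbb P(\zeta>t)\le T^{-2}$. By the margin condition and Cauchy–Schwarz, the expected regret is at most
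$$SMt^{1+\alpha}+CS\sqrt L/T\le CSL(\rho_m^{1+\alpha}+1/T).$$

**Step 3: Summing over epochs.** Including its uniform rounds, epoch $m$ costs at most $CSL(d+n_m\rho_m^{1+\alpha})$. The function $n\mapsto n\Delta(n)^{1+\alpha}$ is non-decreasing and equals $d$ at $n=d$. If epoch $m\ge2$ starts, then $n_m=2n_{m-1}$ and $n_{m-1}\le T$. By Step 1, every epoch therefore costs at most $CL^{12}ST\Delta(T)^{1+\alpha}$. There are at most $CL$ epochs.

For the variant without $\widehat J_1$, only the first half of (3) is needed, and it uses only $\mathbb E[z_a\eta_a]=0$. ∎

## C Minimax lower bounds

We prove the lower bounds of Theorems 3.4 and 4.2 together, by Assouad's method. Write $\Delta$ for $\Delta(T)$ or $\Delta_{\rm sh}(T)$, respectively. Put
$$k=\lfloor d/2\rfloor-1\ge d/5,\qquad\delta=c_1\Delta,\qquad p=\delta^\alpha/2,$$
where $c_1\le\frac1{16}$ is a small absolute constant.

**Step 1: The instances.** For $\theta\in\{\pm\delta/\sqrt k\}^k$, let $\beta=S(\sqrt{1-\delta^2},\theta)$. In each round, draw independently:

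- a season $s$, equal to $0$ with probability $p$ and a uniform sign otherwise;
- $u$ uniform on $[-\sqrt3,\sqrt3]^k$, and $\omega$ uniform on $\{\pm1\}^{k+1}$;
- $\xi,\xi_0\sim\mathcal N(0,I_k)$ and $\nu\sim\mathcal N(0,1)$.

Let $\iota_1=1$ and $\iota_a=-1$ for $a\ge2$. Define
$$z_a=(\iota_as,\ w_a,\ \omega),\qquad x_a=(\iota_as-\mathbf 1\{a\ge3\},\ \gamma w_a+e_a)+16\kappa\,\omega,\qquad\eta_a=\nu-S\theta^\top e_a,$$
with the following choices.

| Confounder | $\gamma$ | $w_a$ | $e_a$ |
|---|---|---|---|
| Arm-specific | $4r$ | $\mathbf 1\{\iota_as<0\}u$ | $\iota_a\xi$ |
| Shared | $1$ | $\mathbf 1\{\iota_as<0\}u+\mathbf 1\{s=0\}\iota_a\xi$ | $\xi_0$ |

The first stage is linear, with noise $\epsilon_a=(-\mathbf 1\{a\ge3\},e_a)$. The law of $(X,Z)$ does not depend on $\theta$. The confounder cancels the contribution of $e_a$ to $y_a$.

**Step 2: Exogeneity, scale and relevance.** The IVs are centred and independent of the noises, and $d_z=2k+2\le d$. All sub-Gaussian norms are bounded by an absolute constant. The three blocks of $z_a$ are uncorrelated, and $\Sigma\succeq I/4$.

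The first two block rows of $J_0$ form the matrix $\mathrm{diag}(1-p,\ \gamma\,\mathbb E[w_1w_1^\top])$. So $\sigma_{\min}(J_0)\ge\gamma/4\ge r$.

**Step 3: Margin and survival.** We have $\bar\beta^\top(x_1-x_2)=2\sqrt{1-\delta^2}\,s+\zeta$, where $\zeta=\theta^\top(\gamma(w_1-w_2)+e_1-e_2)$. Given $s=0$, we have $\zeta=2\theta^\top\xi\sim\mathcal N(0,4\delta^2)$. Given $s=\pm1$, the variable $\zeta$ is symmetric and log-concave, with variance at most $5\delta^2$. Its density is thus at most $\frac12$ outside $[-1,1]$.

In the scores $X\bar\beta$, the arms $a\ge3$ trail arm $2$ by at least $0.99$. Hence, for $t\le0.9$, the top two scores are within $t$ with probability at most
$$p\min\{1,t/\delta\}+t\le2t^\alpha .$$
The margin condition therefore holds with $M=2$.

Call a round *clear* if $s\ne0$ and $|\zeta|\le0.9$. By Chebyshev's inequality, given $s=\pm1$, a round fails to be clear with probability at most $7\delta^2$. In a clear round, arm $1$ (if $s=1$) or arm $2$ (if $s=-1$) leads by at least $0.99$.

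The vector $\omega$ shifts all arms equally, so the weights do not depend on it. The block row of $J$ belonging to $\omega$ is therefore $16\kappa\,\mathbb E[\sum_a\phi_a]\,I$. On the event that $s=s'$ and both draws are clear, $\sum_a\phi_a\ge0.99$. Thus
$$\mathbb E\sum_a\phi_a\ge0.99\cdot\frac{(1-p)^2}2\,(1-14\delta^2)>\frac1{16}.$$
So $\sigma_{\min}(J)\ge\kappa$, and all the instances lie in $\mathcal P$.

**Step 4: Small regret implies little information.** If some $\theta$ has $R_T>ST\delta^{1+\alpha}$, we are done. Assume otherwise. Let $N_-$ count the rounds with $\iota_{A_t}s_t<0$. Each such round costs at least $0.99S$ if it is clear. So under every $\theta$,
$$\mathbb EN_-\le\frac{R_T}{0.99S}+7\delta^2T\le9T\delta^{1+\alpha}.$$

Given the contexts and the action, $y_t$ is Gaussian with unit variance. Flipping $\theta_j$ shifts its mean by $\pm\frac{2S\delta}{\sqrt k}(\gamma w_{A_t,j}+16\kappa\,\omega_{j+1})$. By the chain rule, the KL divergence between the two laws of the history is at most
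$$\frac{CS^2\delta^2}{k}\big(\gamma^2\,\mathbb EN_-+\kappa^2T+pT\cdot\mathbf 1\{\text{shared}\}\big).$$
This is at most $\frac{CS^2T}d(r^2\delta^{3+\alpha}+\kappa^2\delta^2)$ in the arm-specific case, and at most $\frac{CS^2T}d(\delta^{2+\alpha}+\kappa^2\delta^2)$ in the shared case. Both are at most $Cc_1^2\le\frac18$ for small $c_1$. By Pinsker's inequality, neighbouring instances are within total variation $\frac14$.

**Step 5: Regret when the season is neutral.** Draw $\theta$ uniformly, and let $\bar\theta_t$ be its posterior mean before round $t$. The quantity $\frac{\sqrt k}\delta\mathbb E|\bar\theta_{t,j}|$ is the total variation distance between the laws of that history given the two signs of $\theta_j$. By convexity, it is at most $\frac14$. Since $|\bar\theta_{t,j}|\le\delta/\sqrt k$, we get $\mathbb E\|\bar\theta_t\|^2\le\delta^2/4$.

When $s_t=0$, the regret is at least $S(|\theta^\top\xi_t|-\iota_{A_t}\theta^\top\xi_t)$. The draws of round $t$ are independent of $\theta$ and the past. The expected regret of round $t$ is therefore at least
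$$Sp\,\big(\mathbb E|\theta^\top\xi_t|-\mathbb E|\bar\theta_t^\top\xi_t|\big)=Sp\sqrt{2/\pi}\,(\delta-\mathbb E\|\bar\theta_t\|)\ge S\delta^{1+\alpha}/6 .$$
Summing over $t$ proves both lower bounds. With Theorem 3.3, this completes the proof of Theorem 3.4. ∎

## D Local minimax regret

In this section, constants may depend on the instance.

### D.1 Proof of Theorem 3.5

**Step 1: Upper bounds.** By (F3), $J(b)$ is continuous in $b$. If $J$ is injective and $h_0$ is small, the surviving relevance is bounded below on $\mathcal U_{\rm ind}$. Theorem 3.3 with $\alpha=1$ gives (a). Its last assertion gives the upper bound in (c).

**Step 2: Alternatives.** Fix $v\notin\mathrm{span}(\beta)$ and bounded functions $\psi_a(Z,\mathbf E)$. For small $h>0$, consider
$$\beta^h=\beta+hv,\qquad\eta_a^h=\eta_a-hv^\top x_a+h\psi_a .$$
The noises have sub-Gaussian norm at most $2\sigma$, and $y_a^h=y_a+h\psi_a$. Let $P$ and $P_h$ be the two laws of the history. The Gaussian summand, convexity of KL and the chain rule give
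$$\mathrm{KL}(P,P_h)\le\frac{h^2}2\,\mathbb E_P\sum_t\psi_{A_t}^2.\tag{4}$$

**Step 3: The alternative changes decisions.** Let $a'$ be the best arm for $\beta+hv/2$. By regularity, $a'\ne a^*$ with probability at least $ch$. By the margin condition, for a small enough $c_2>0$, the event
$$G=\{\beta^\top(x_{a^*}-x_{a'})\ge c_2h\}$$
has probability at least $c_2h$. On $G$, the affine function $t\mapsto(\beta+tv)^\top(x_{a'}-x_{a^*})$ is at most $-c_2h$ at $0$ and non-negative at $h/2$. So it is at least $c_2h$ at $h$. Playing $a^*$ on $G$ thus costs at least $c_2h$ under $\beta^h$.

**Step 4: Change of measure.** Fix a small constant $c_3$. Suppose that $R_T\le c_3Th^2$ under $P$, and that $Th\to\infty$. Let $N_{\ne}$ count the rounds with $A_t\ne a_t^*$. Splitting the rounds according to whether the gap exceeds $\sqrt{c_3}\,h$ gives
$$\mathbb E_PN_{\ne}\le C\sqrt{c_3}\,Th.\tag{5}$$
Consider the event that $N_{\ne}\le c_2Th/4$ and that $G$ occurs in at least $c_2Th/2$ rounds. By the Markov and Chebyshev inequalities, it has $P$-probability at least $\frac34$ for small $c_3$ and large $T$.

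If $\mathrm{KL}(P,P_h)\le\frac18$, this event has $P_h$-probability at least $\frac12$. The regret under $P_h$ is then at least $c_2^2Th^2/8$. To obtain a lower bound of order $Th^2$, it remains to choose $\psi$ so that the alternative is admissible and the KL bound holds.

**Step 5: Part (b).** Take $v\in\ker J\setminus\mathrm{span}(\beta)$ and $\psi_a=v^\top\Theta^\top z_a-f_a(\mathbf E)$, with $f_a$ from (1). These functions are bounded because the IVs are. The noise $\eta_a^h=\eta_a-h(v^\top\epsilon_a+f_a(\mathbf E))$ is a function of $(\mathbf E,\eta)$, so the alternative lies in $\mathcal U_{\rm ind}$.

Since $\psi_{a^*}=0$, (4) and (5) give $\mathrm{KL}\le C\sqrt{c_3}\,Th^3$. Take $h=T^{-1/3}$.

**Step 6: Part (c).** Take any $v\notin\mathrm{span}(\beta)$. Let $F_a=\{\beta^\top(x_{a^*}-x_a)\ge c_0\}$ and
$$\psi_a=\mathbf 1_{F_a}\,\frac{\mathbb E[v^\top x_a\mid Z]}{\mathbb P(F_a\mid Z)}.$$
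These functions are bounded, and $\mathbb E[\eta_a^h\mid Z]=\mathbb E\eta_a$. So the alternative lies in $\mathcal U_{\rm mean}$.

Every round with $\psi_{A_t}\ne0$ costs at least $c_0$. Hence (4) gives $\mathrm{KL}\le Ch^2R_T\le Cc_3Th^4$. Take $h=T^{-1/4}$. ∎

### D.2 Examples of regular instances

In both examples, $\eta$ has the Gaussian summand required by regularity.

*Gaussian first stage.* Let the IVs be bounded and relevant, let $d_x\ge2$ and $S<1$, and let the $\epsilon_a$ be i.i.d. standard Gaussian. Score differences have bounded densities, which gives the margin condition.

The density of $X$ is bounded below on bounded sets. Place $x_2$ in the unit ball, and the arms $a\ge3$ in the unit ball around $-5\bar\beta$. Place $x_1-x_2$ in the part of the unit ball on which $b$ and $\bar\beta$ give opposite signs. This set has volume of order $\|b-\bar\beta\|$, which proves regularity.

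Finally, $\mathbb E[\phi_a\mid Z,Z']$ and $\mathbb P(F_a\mid Z)$ are bounded below. Hence $W(\bar\beta)\succeq c\Sigma$ and $J$ is injective, so both (a) and (c) apply.

*Example 1.1.* Let $K=2$, $\Theta=I_2$ and $\beta=(\frac12,0)$. Take $z_a=(\iota_as,\mathbf 1\{\iota_as<0\}u)$, with $s$ uniform on $\{-1,0,1\}$ and $u$ a uniform sign. Take $\epsilon_a=\iota_a\xi$, with $\xi$ uniform on the disc of radius $\frac14$.

For $b$ near $\bar\beta$, the gap is bounded below when $s\ne0$. When $s=0$, the sign of $b^\top\xi$ decides the best arm. So the instance is regular. The second IV of the best arm is always zero, hence $(0,1)\in\ker J$ and (b) applies.

## E Regret analysis of Sup-Flip

### E.1 Proof of Theorem 4.1

**Step 1: Removing the adversary.** Given the past and $\eta_t$, the value $o\in\{\pm2B\}$ stored with $v$ has mean
$$(\beta^\top x_{t,a}+\eta_t)-(\beta^\top x_{t,a'}+\eta_t)=\beta^\top v.$$
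A law on two given points is determined by its mean. The records thus have the same joint law as if each $o$ were obtained by thresholding a uniform variable $U_{t,\ell}$, with these variables independent across rounds and layers. We bound the regret using only the records and the contexts, so we may work in this representation.

**Step 2: Concentration.** Reaching layer $\ell$, and the active set there, depend only on the contexts and the lower layers. The decision to store a record then depends only on $V_\ell$. By induction, the rounds and vectors stored in layer $\ell$ are functions of $\{U_{t,\ell'}:\ell'<\ell\}$. Given these variables, the values $o$ in layer $\ell$ are independent.

For a fixed difference $v$, summing over the records $(v_i,o_i)$ of the layer,
$$v^\top(\widehat\beta_\ell-\beta)=-v^\top V_\ell^{-1}\beta+\sum_i(v^\top V_\ell^{-1}v_i)(o_i-\beta^\top v_i).$$
The first term is at most $\|v\|_{V_\ell^{-1}}$ in absolute value. The squared weights in the sum add up to at most $\|v\|_{V_\ell^{-1}}^2$. Apply Hoeffding's inequality and a union bound over rounds, layers and pairs of arms. With probability at least $1-1/T$, we always have
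$$|v^\top(\widehat\beta_\ell-\beta)|\le q\|v\|_{V_\ell^{-1}}.$$

**Step 3: Elimination.** On this event, the best arm is never removed, and the arms kept by layer $\ell$ have gap at most $2\tau_\ell$. All gaps are at most $2B=4\tau_1$. So a round ending in layer $\ell$ costs at most $4\tau_\ell$. Such a round has two active arms, so there are at most $T(4\tau_\ell)$ of them. The rounds that pass every layer, together with the failure event, cost at most $4B$.

**Step 4: Counting records.** Each record multiplies $\det V_\ell$ by at least $1+\tau_\ell^2/q^2$. Also $\det V_\ell\le(1+4TL_x^2)^{d_x}$. As $\tau_\ell\le q$, layer $\ell$ has at most $2q^2d_x\log(1+4TL_x^2)/\tau_\ell^2$ records. This proves the first bound.

For the second, use $T(\cdot)\le T$ and sum the two geometric series on either side of $\tau=B\sqrt{d_x\Lambda/T}$. ∎

### E.2 Proof of Theorem 4.2

Appendix C gives the lower bound. If the minimum defining $\Delta_{\rm sh}(T)$ is attained by one of its first two terms, Theorem 3.3 gives the upper bound.

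Otherwise $\Delta_{\rm sh}(T)=\Delta_0:=(d/(S^2T))^{1/(2+\alpha)}<1$, and so $d\le T$. Run Sup-Flip with $B=C\sqrt L$, clipping outcomes to $[-B,B]$. With probability at least $1-T^{-2}$, all $|y_{t,a}|\le B$ and all $\|x_{t,a}\|\le C\sqrt{dL}$. By Cauchy–Schwarz, the complementary event contributes at most $C\sqrt L$ to the regret.

On the good event, condition on all contexts and noises, and apply Theorem 4.1 with $\Lambda\le CL^2$. The margin condition gives $\mathbb E\,T(\tau)\le MT(\tau/S)^\alpha$. Split the sum at $\tau=S\Delta_0$ to obtain
$$R_T\le C\sqrt L+\frac{CL^3d}{S\Delta_0}+CST\Delta_0^{1+\alpha}\le CL^3\,ST\Delta_0^{1+\alpha},$$
where we used $d/(S\Delta_0)=ST\Delta_0^{1+\alpha}\ge1$. ∎
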